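# A short analysis of the multi-stage convex relaxation approach to noisy structured low-rank matrix recovery

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper is about the multi-stage convex relaxation of Bi, Pan and Sun for recovering a structured low-rank matrix from noisy measurements. Their main theorem states that, under a restricted eigenvalue condition, every stage strictly improves the error and approximate rank bounds of the stage before it. We give a short, self-contained proof with the same hypotheses and constants. The error matrix is written as the mean of a random low-rank matrix, and one quadratic form is averaged. This replaces the block decomposition of the original proof and removes a factor from the error bound. Their geometric convergence theorem then follows at once, without a recursion. A brief proof of their exact penalty theorem is also included.

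**Keywords:** structured rank minimization; multi-stage convex relaxation; restricted eigenvalues; exact penalty

## 1 Introduction

In noisy structured low-rank matrix recovery, one observes $y=\mathcal A\overline X+\xi$ and wishes to estimate a matrix $\overline X\in\mathbb R^{n_1\times n_2}$ of rank $r\ge1$. Here $\mathcal A:\mathbb R^{n_1\times n_2}\to\mathbb R^m$ is linear, $\|\xi\|\le\delta$ with $\delta>0$, and $\overline X$ lies in a known compact convex set $\Omega$, such as the set of correlation matrices or of density matrices. The natural model is

$$
\min_{X\in\mathcal F}\operatorname{rank}(X),\qquad \mathcal F:=\{X\in\Omega:\ \|\mathcal AX-y\|\le\delta\}. \tag{1}
$$

The usual convex relaxation replaces the rank by the nuclear norm [3, 11]. It can be ineffective in the presence of $\Omega$; for instance, all correlation matrices of a given size have the same nuclear norm. Bi, Pan and Sun [1] therefore use this relaxation only as a first stage, and correct it repeatedly by a linear term built from the latest solution.

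### 1.1 Our main contribution

We give a simpler proof of the main theorem of [1], Theorem 4.1, on the reduction of the bounds from stage to stage. We also obtain its companions, Theorem 4.2 on geometric convergence and Theorem 2.1 on the exact penalty. These results keep their numbers here. All references to [1] are to its arXiv version of March 2017.

The analysis in [1] rests on six lemmas, of which one is imported from [9] and one is stated without proof. Three of the six serve to bound the error $\Delta=X^k-\overline X$ by $\|\mathcal A\Delta\|$ once $\Delta$ is known to lie in a cone of aperture $\gamma$. They introduce a restricted correlation constant, cut $\Delta$ into blocks, estimate the leading block, and then pass to all of $\Delta$. The last step costs a factor $\sqrt{1+r\gamma^2/(2s)}$, where $s$ is the integer in Assumption 1 below. To control this factor, the geometric convergence theorem needs a further perturbation bound and a recursion.

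Our proof uses two lemmas, both proved in full.

- Lemma 2 bounds all of $\Delta$ by one averaging argument, with no correlation constant and no sequence of blocks. The extra factor never appears, so the recursion is not needed either.
- Lemma 1 bounds the aperture at the next stage. The singular vector estimate that [1] imports is obtained by adding two instances of von Neumann's trace inequality.

Apart from the singular value decomposition (SVD), that inequality is the only theorem of matrix analysis we use.

### 1.2 Related works

The closest work is [1], and we know of no other proof of its Theorems 4.1 and 4.2. Its treatment of restricted eigenvalues extends T. Zhang's analysis of sparse regularization [13, 14], and its singular vector estimate is due to Miao, Pan and Sun [9, Theorem 3]. Liu, Bi and Pan [8] develop the exact penalty construction further. We retain three elementary steps from [1] and prove them again: the cone inequality, the estimates for the two projections of the weight matrix, and the monotonicity induction.

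Lemma 2 draws on two known ideas. The sparse representation of a polytope, applied after the large entries have been separated, is due to Cai and Zhang [2, Lemma 1.1 and the proof of Theorem 1.1]. Averaging a quadratic form that is nonnegative on sparse vectors is the idea behind Oliveira's transfer principle [10, Lemma 5.1], a relative of Maurey's empirical method. What we add is the pair of inequalities (14) and (15). A single quantity, formed from two independent samples, enters them with opposite signs, and this yields the required constant.

The first step of Lemma 1 follows the variational approach to perturbation bounds of Vu and Lei [12, Lemma 4.2 and Corollary 4.1]. Related curvature inequalities for singular vectors and polar factors appear in [4, 6]. For two matrices of rank $r$, inequality (11) reduces to the bound of Li and Sun [7].

### 1.3 Notation

Let $n_1\le n_2$. The trace inner product is $\langle\cdot,\cdot\rangle$. The Frobenius, nuclear and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|$; for vectors, $\|\cdot\|$ is the Euclidean norm. Singular values $\sigma_i(X)$ are in nonincreasing order, and $\sigma_{n_1+1}(X):=0$. Von Neumann's trace inequality [5, Section 3.3] has two forms, which are seen to be equivalent by expanding the squares:

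$$
\langle X,Y\rangle\le\sum_i\sigma_i(X)\sigma_i(Y),\qquad \sum_i\big(\sigma_i(X)-\sigma_i(Y)\big)^2\le\|X-Y\|_F^2. \tag{2}
$$

As in [1], $\Phi$ consists of the closed proper convex functions $\phi$ that are finite on a neighborhood of $[0,1]$ and attain their minimum over $[0,1]$ at a point $t^*<1$, with $\phi(t^*)=0$. Put $\psi^*(z):=\max_{0\le t\le1}\{zt-\phi(t)\}$. The set of maximizers is

$$
\partial\psi^*(z)=\big[(\psi^*)'_-(z),(\psi^*)'_+(z)\big]\subseteq[0,1],
$$

and both endpoints are nondecreasing in $z$.

The restricted eigenvalues $\vartheta_+(k)$ and $\vartheta_-(k)$ are the supremum and the infimum of $\|\mathcal AX\|^2/\|X\|_F^2$ over $0<\operatorname{rank}(X)\le k$.

## 2 Exact penalty for the complementarity reformulation

Fix $\phi\in\Phi$. For $X\in\mathcal F$ and $\|W\|\le1$, let

$$
f(W):=\sum_{i=1}^{n_1}\phi(\sigma_i(W)),\qquad R(X,W):=\|X\|_*-\langle W,X\rangle\ge0 .
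$$

In [1], problem (1) is reformulated as the minimization of $f$ over these pairs subject to $R=0$. The penalty problem minimizes $f+\rho R$ over all these pairs. The following theorem motivates the algorithm, but Section 4 does not depend on it.

**Theorem 2.1.** *Suppose that (1) has optimal value $r^*>0$. Then $\alpha_0:=\min_{X\in\mathcal F}\sigma_{r^*}(X)$ is positive, and for every $\rho>\overline\rho:=\phi'_-(1)/\alpha_0$ the reformulation and the penalty problem have the same global minimizers.*

**Proof.** The function $\sigma_{r^*}$ is continuous and positive on the compact set $\mathcal F$, so $\alpha_0>0$. Also $\overline\rho\ge0$, because $t^*<1$. Write $w_i=\sigma_i(W)$. Applying (2), dropping nonnegative terms and using the convexity of $\phi$, we get

$$
f+\overline\rho R\ge\sum_{i=1}^{n_1}\big[\phi(w_i)+\overline\rho\,\sigma_i(X)(1-w_i)\big]\ge\sum_{i=1}^{r^*}\big[\phi(w_i)+\phi'_-(1)(1-w_i)\big]\ge r^*\phi(1).
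$$

Hence $f+\rho R\ge r^*\phi(1)+(\rho-\overline\rho)R$.

Take $X\in\mathcal F$ of rank $r^*$, with singular vectors $u_i,v_i$. The matrix $W=\sum_{i\le r^*}u_iv_i^{\mathsf T}+t^*\sum_{i>r^*}u_iv_i^{\mathsf T}$ gives $R=0$ and $f=r^*\phi(1)$. So the minimizers of either problem are exactly the pairs with $R=0$ and $f=r^*\phi(1)$. $\square$

## 3 The multi-stage convex relaxation approach

The method of [1] minimizes $f+\rho R$ alternately in $X$ and in $W$.

**Algorithm 3.1** (Bi, Pan and Sun)

- **(S.0)** Fix $\phi\in\Phi$, and start from $W^0=0$ and $k=1$.
- **(S.1)** Compute $X^k\in\arg\min_{X\in\mathcal F}\{\|X\|_*-\langle W^{k-1},X\rangle\}$.
- **(S.2)** If $k=1$, pick $\rho_1>0$. Otherwise pick $\mu_k\ge1$ and put $\rho_k=\mu_k\rho_{k-1}$.
- **(S.3)** From an SVD $X^k=\sum_{i=1}^{n_1}\sigma_i(X^k)u_iv_i^{\mathsf T}$, form $W^k=\sum_{i=1}^{n_1}w_i^ku_iv_i^{\mathsf T}$ with $w_i^k\in\partial\psi^*(\rho_k\sigma_i(X^k))$.
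- **(S.4)** Increase $k$ by one and return to (S.1).

Step (S.3) is the closed-form solution of the $W$-subproblem adopted in [1, Eq. (14)].

## 4 Theoretical guarantees of Algorithm 3.1

We work under the restricted eigenvalue condition of [1]. The upper bound on $s$ imposed there will not be needed.

**Assumption 1.** *For some $c\in[0,\sqrt2)$ and some integer $s\ge1$, we have $\vartheta_-(2r+2s)>0$ and*

$$
\frac{\vartheta_+(s)}{\vartheta_-(2r+2s)}\le1+\frac{2c^2s}{r}.
$$

Write $\overline\sigma:=\sigma_r(\overline X)$ and $\overline E:=\overline U_1\overline V_1^{\mathsf T}$, where $\overline U_1$ and $\overline V_1$ hold the $r$ leading left and right singular vectors of $\overline X$. The orthogonal projections onto the tangent space $\mathcal T$ at $\overline X$ and onto its complement are

$$
\begin{aligned}
\mathcal P_{\mathcal T}(Y)&=\overline E\,\overline E^{\mathsf T}Y+(I-\overline E\,\overline E^{\mathsf T})\,Y\,\overline E^{\mathsf T}\overline E,\\
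\mathcal P_{\mathcal T^\perp}(Y)&=(I-\overline E\,\overline E^{\mathsf T})\,Y\,(I-\overline E^{\mathsf T}\overline E).
\end{aligned} \tag{3}
$$

In particular, matrices in $\mathcal T$ have rank at most $2r$. For $\|W\|\le1$, define

$$
\gamma(W):=\frac{\|\mathcal P_{\mathcal T}(W-\overline E)\|_F}{\sqrt{2r}\,\big(1-\|\mathcal P_{\mathcal T^\perp}(W)\|\big)},\qquad \gamma_k:=\gamma(W^k).
$$

We read $\gamma(W)$ and $1/c$ as $+\infty$ when their denominators vanish. Note that $\gamma_0=1/\sqrt2<1/c$. The results of this section are proved in Appendix C.

### 4.1 Error and approximate rank bounds

The bounds of [1] are expressed through two strictly increasing functions on $[0,1/c)$:

$$
\Xi(t):=\frac{2\delta\sqrt{\vartheta_+(2r+s)}}{\vartheta_-(2r+s)}\cdot\frac{1}{1-ct}\sqrt{1+\frac{rt^2}{2s}},\qquad \Gamma(t):=\Xi(0)\,\frac{\sqrt{2r}\,t}{1-ct}.
$$

**Proposition 4.1.** *Let Assumption 1 hold, and let $k\ge1$ be such that $\gamma_{k-1}<1/c$. Then*

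$$
\|X^k-\overline X\|_F\le\frac{2\delta}{\sqrt{\vartheta_-(2r+s)}\,(1-c\gamma_{k-1})}\le\frac{\Xi(0)}{1-c\gamma_{k-1}}, \tag{4}
$$

*and*

$$
\|X^k-\overline X\|_F\le\Xi(\gamma_{k-1}),\qquad\|\mathcal P_{\mathcal T^\perp}(X^k)\|_*\le\Gamma(\gamma_{k-1}). \tag{5}
$$

**Remark 4.1.** The bounds (5) are those of [1, Proposition 4.1]. Inequality (4) shows that the factor $\sqrt{1+rt^2/(2s)}$ in $\Xi(t)$ can be dropped from the error bound.

To follow the bounds through the stages, put

$$
G(a,b,d):=\frac{\sqrt r\,(1-b)+(1+\sqrt2a)\,d}{\sqrt{2r}\,(1-a)(1-d^2)},\qquad \beta(\varepsilon):=-\frac1{\sqrt2}\ln\Big(1-\frac{\sqrt2\,\varepsilon}{\overline\sigma}\Big).
$$

For $a,d\in[0,1)$ and $b\in[0,1]$, the function $G$ is nonnegative, nondecreasing in $a$, nonincreasing in $b$ and strictly increasing in $d$. On $[0,\overline\sigma/2]$, the function $\beta$ increases strictly from $0$ to $\ln(2+\sqrt2)/\sqrt2<1$.

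The comparison sequence of [1] starts at $\widetilde\gamma_0:=\gamma_0$. For $k\ge1$, with $\varepsilon_k:=\Xi(\widetilde\gamma_{k-1})$, it is given by

$$
\begin{gathered}
\widetilde a_k:=(\psi^*)'_+(\rho_k\varepsilon_k),\qquad \widetilde b_k:=(\psi^*)'_-\big(\rho_k(\overline\sigma-\varepsilon_k)\big),\qquad \widetilde\beta_k:=\beta(\varepsilon_k),\\
\widetilde\gamma_k:=G(\widetilde a_k,\widetilde b_k,\widetilde\beta_k).
\end{gathered} \tag{6}
$$

We can now state the main theorem.

**Theorem 4.1.** *Let Assumption 1 hold and let $\overline\sigma>2\,\Xi(\gamma_0)$. Choose $\rho_1$ and $\mu_k$ $(k\ge2)$ so that*

$$
\widetilde a_1<\frac{(\widetilde b_1-\widetilde\beta_1^2)\sqrt r-\widetilde\beta_1}{(1-\widetilde\beta_1^2)\sqrt r+\sqrt2\,\widetilde\beta_1},\qquad 1\le\mu_k\le\frac{\Xi(\widetilde\gamma_{k-2})}{\Xi(\widetilde\gamma_{k-1})}. \tag{7}
$$

*Then the sequence (6) is well defined, the bounds (4) and (5) hold for every $k\ge1$, and for every $k\ge2$,*

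$$
\begin{aligned}
\|X^k-\overline X\|_F&\le\Xi(\gamma_{k-1})\le\Xi(\widetilde\gamma_{k-1})<\Xi(\widetilde\gamma_{k-2})<\dots<\Xi(\widetilde\gamma_0)=\Xi(\gamma_0),\\
\|\mathcal P_{\mathcal T^\perp}(X^k)\|_*&\le\Gamma(\gamma_{k-1})\le\Gamma(\widetilde\gamma_{k-1})<\Gamma(\widetilde\gamma_{k-2})<\dots<\Gamma(\widetilde\gamma_0)=\Gamma(\gamma_0).
\end{aligned}
$$

### 4.2 Geometric convergence

In [1], geometric convergence in a statistical sense means that the error is at most a fixed statistical term plus a geometrically decaying term. By (4), the error is within that statistical term from the second stage on.

**Theorem 4.2.** *Under the hypotheses of Theorem 4.1,*

$$
\|X^k-\overline X\|_F\le\frac{\Xi(0)}{1-c\widetilde\gamma_1}\qquad\text{for all }k\ge2. \tag{8}
$$

*In particular, with $\alpha:=\dfrac{1+\sqrt2\,\widetilde a_1}{(1-\widetilde a_1)(1-\widetilde\beta_1^2)\sqrt{r+4s}}$ and $\varrho:=\dfrac{\alpha\,\Xi(\gamma_0)}{\overline\sigma-\sqrt2\,\Xi(\gamma_0)}$, we have for all $k\ge1$*

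$$
\|X^k-\overline X\|_F\le\frac{\Xi(0)}{1-c\widetilde\gamma_1}\Big[1+\frac{(1-\widetilde b_1)\sqrt r}{2(1-\widetilde a_1)(1-\widetilde\beta_1^2)\sqrt s}\Big]+\varrho^{\,k-1}\|X^1-\overline X\|_F. \tag{9}
$$

**Remark 4.2.** **(a)** Inequality (9) is the conclusion of [1, Theorem 4.2]. That theorem also assumes $\overline\sigma>(\sqrt2+\alpha)\Xi(\gamma_0)$, which says that $\varrho<1$. We do not need this assumption.

**(b)** Let $e_k=\|X^k-\overline X\|_F$, and let $C$ be the first term on the right of (9). The proof in [1] ends with the recursion $e_k\le C+\varrho e_{k-1}$. Iterating it gives (9) only with $C(1+\varrho+\dots+\varrho^{k-2})$ in place of $C$. Our argument gives (9) as stated.

## 5 Conclusions

We have derived the error reduction and geometric convergence theorems of Bi, Pan and Sun from two estimates. A narrow cone forces a small error (Lemma 2), and a small error forces a narrow cone at the next stage (Lemma 1). Lemma 2 does not involve the algorithm, so it applies to any estimator in $\mathcal F$ whose error lies in such a cone. We have not determined whether its constant is optimal.

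## Appendix A

Here we bound $\gamma(W)$ when $W$ shares its singular vectors with a matrix near $\overline X$.

**Lemma 1.** *Let $X=\sum_i\sigma_i(X)u_iv_i^{\mathsf T}$ be an SVD, and suppose that $\|X-\overline X\|_F\le\varepsilon<\overline\sigma/2$. Let $a\in[0,1)$ and $b\in[0,1]$. If $W=\sum_iw_iu_iv_i^{\mathsf T}$ with $w_i\in[b,1]$ for $i\le r$ and $w_i\in[0,a]$ for $i>r$, then*

$$
\gamma(W)\le G\big(a,b,\beta(\varepsilon)\big). \tag{10}
$$

**Proof.** Put $E=\sum_{i\le r}u_iv_i^{\mathsf T}$, $D=E-\overline E$, $d=\|D\|_F$ and $g=\sigma_r(X)-\sigma_{r+1}(X)$.

*The size of $d$.* Subtracting $gE$ from $X$ leaves the coefficients of the SVD nonnegative and in order. So (2) gives $\langle X-gE,\overline E\rangle\le\langle X-gE,E\rangle$. In the same way, $\langle\overline X-\overline\sigma\overline E,E\rangle\le\langle\overline X-\overline\sigma\overline E,\overline E\rangle$. Since $\langle E,D\rangle=-\langle\overline E,D\rangle=d^2/2$, adding the two inequalities yields

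$$
\tfrac12(g+\overline\sigma)\,d^2\le\langle X-\overline X,D\rangle\le\varepsilon d. \tag{11}
$$

The terms $i=r,r+1$ in the second form of (2) give $g\ge\overline\sigma-\sqrt2\,\varepsilon$. With $x=\sqrt2\,\varepsilon/\overline\sigma$, it follows that

$$
\sqrt2\,d\le\frac{x}{1-x/2}=\sum_{j\ge1}\frac{x^j}{2^{j-1}}\le\sum_{j\ge1}\frac{x^j}{j}=\sqrt2\,\beta(\varepsilon).
$$

*The numerator of $\gamma(W)$.* Let $W_2=\sum_{i>r}w_iu_iv_i^{\mathsf T}$. Since $E^{\mathsf T}W_2=0$ and $W_2E^{\mathsf T}=0$, formula (3) gives

$$
\|\mathcal P_{\mathcal T}(W_2)\|_F^2\le\|D^{\mathsf T}W_2\|_F^2+\|W_2D^{\mathsf T}\|_F^2\le2a^2d^2.
$$

From $W-\overline E=\sum_{i\le r}(w_i-1)u_iv_i^{\mathsf T}+D+W_2$ we then get $\|\mathcal P_{\mathcal T}(W-\overline E)\|_F\le\sqrt r(1-b)+(1+\sqrt2a)d$.

*The denominator.* Let $M=\sum_{i\le r}\max(w_i-a,0)\,u_iv_i^{\mathsf T}$. Then $\|W-M\|\le a$, $\|M\|\le1-a$ and $M=EM^{\mathsf T}E$. By (3), $\mathcal P_{\mathcal T^\perp}(M)=\mathcal P_{\mathcal T^\perp}(DM^{\mathsf T}D)$, so $\|\mathcal P_{\mathcal T^\perp}(W)\|\le a+(1-a)d^2$.

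Since $d\le\beta(\varepsilon)<1$, we conclude that $\gamma(W)\le G(a,b,d)\le G(a,b,\beta(\varepsilon))$. $\square$

## Appendix B

Here we show that Assumption 1 bounds $\mathcal A$ from below on a cone around $\mathcal T$. All expectations are finite weighted averages.

**Lemma 2.** *Let Assumption 1 hold, let $\gamma\ge0$, and suppose that $t:=c\gamma<1$. If*

$$
\|\mathcal P_{\mathcal T^\perp}(\Delta)\|_*\le\sqrt{2r}\,\gamma\,\|\mathcal P_{\mathcal T}(\Delta)\|_F, \tag{12}
$$

*then*

$$
\vartheta_-(2r+s)\,\|\Delta\|_F^2\le\frac{1+7t^2}{1-t^2}\,\|\mathcal A\Delta\|^2\le\frac{\|\mathcal A\Delta\|^2}{(1-t)^2}.
$$

**Proof.** Rescale $\mathcal A$ so that $\vartheta_-(2r+2s)=1$. Put $\lambda=\vartheta_-(2r+s)\ge1$ and $\eta=\|\mathcal A\Delta\|$. The quadratic form

$$
Q(Y):=\|\mathcal AY\|^2-\|Y\|_F^2
$$

is nonnegative when $\operatorname{rank}(Y)\le2r+2s$, and is at most $(2c^2s/r)\|Y\|_F^2$ when $\operatorname{rank}(Y)\le s$.

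*Writing $\Delta$ as a mean.* Let $\mathcal P_{\mathcal T^\perp}(\Delta)=\sum_i\sigma_iu_iv_i^{\mathsf T}$ be an SVD with the zero terms omitted. Put $\tau=s^{-1}\sum_i\sigma_i$, $J=\{i:\sigma_i>\tau\}$ and $\ell=s-|J|\ge0$, and set

$$
H:=\mathcal P_{\mathcal T}(\Delta)+\sum_{i\in J}\sigma_iu_iv_i^{\mathsf T},\qquad h:=\|H\|_F\ge\|\mathcal P_{\mathcal T}(\Delta)\|_F .
$$

The vector $(\sigma_i)_{i\notin J}$ lies in the polytope $\{z:0\le z_i\le\tau,\ \sum_iz_i\le\ell\tau\}$, so it is the mean of a random vertex $z$. Every vertex has all its coordinates in $\{0,\tau\}$. Indeed, at most one coordinate of a vertex can lie in $(0,\tau)$; the sum constraint would then be active, making that coordinate an integer multiple of $\tau$, which is impossible.

Thus $Z:=\sum_{i\notin J}z_iu_iv_i^{\mathsf T}$ has rank at most $\ell$, and (12) gives $\|Z\|_F^2\le s\tau^2\le2r\gamma^2h^2/s$. Therefore

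$$
\Delta=H+\mathbb EZ,\qquad\langle H,Z\rangle=0,\qquad Q(Z)\le4t^2h^2. \tag{13}
$$

Let $Z'$ be an independent copy of $Z$, and let $S=(Z+Z')/2$. Linear combinations of $H$ and $S$ have rank at most $2r+|J|+2\ell\le2r+2s$, so $Q$ is positive semidefinite on their span. We may therefore define $p,q\ge0$ by

$$
q^2=Q(H),\qquad 4p^2=\mathbb EQ(S)=\tfrac12\,\mathbb EQ(Z)+\tfrac12\,Q(\mathbb EZ).
$$

*Two inequalities.* Since $\operatorname{rank}(H+Z)\le2r+s$, we have $Q(H+Z)\ge(\lambda-1)\|H+Z\|_F^2$. Taking means and using Jensen's inequality,

$$
(\lambda-1)\|\Delta\|_F^2\le\mathbb EQ(H+Z)=Q(\Delta)+\mathbb EQ(Z)-Q(\mathbb EZ)=Q(\Delta)+2\,\mathbb EQ(Z)-8p^2 .
$$

With $Q(\Delta)=\eta^2-\|\Delta\|_F^2$ and (13), this gives

$$
\lambda\|\Delta\|_F^2\le\eta^2+8\,(t^2h^2-p^2). \tag{14}
$$

Next, $\langle H,S\rangle=0$, so the Cauchy–Schwarz inequality for $Q$ on the span of $H$ and $S$ reads $|\langle\mathcal AH,\mathcal AS\rangle|\le q\sqrt{Q(S)}$. Since $\mathbb E\sqrt{Q(S)}\le2p$,

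$$
\|\mathcal AH\|^2=\langle\mathcal AH,\mathcal A\Delta\rangle-\mathbb E\langle\mathcal AH,\mathcal AS\rangle\le\eta\|\mathcal AH\|+2qp .
$$

If $h>0$, multiply by $h/\|\mathcal AH\|^2$ and use $\|\mathcal AH\|^2=h^2+q^2\ge\max(h^2,2hq)$. We obtain

$$
h\le\eta+p, \tag{15}
$$

which is also true if $h=0$.

*Conclusion.* The concave quadratic $p\mapsto t^2(\eta+p)^2-p^2$ has maximum value $t^2\eta^2/(1-t^2)$. So (14) and (15) give

$$
\lambda\|\Delta\|_F^2\le\eta^2+\frac{8t^2\eta^2}{1-t^2}=\frac{1+7t^2}{1-t^2}\,\eta^2 .
$$

The second inequality of the lemma amounts to $(1+7t^2)(1-t)\le1+t$, that is, $7t^2(1-t)\le2t$. This holds because $t(1-t)\le1/4$. $\square$

## Appendix C

We now deduce the results of Section 4 from the two lemmas.

**Proof of Proposition 4.1.** Write $\Delta=X^k-\overline X$, $W=W^{k-1}$ and $N=\|\mathcal P_{\mathcal T^\perp}(\Delta)\|_*$. Let $F\in\mathcal T^\perp$ be obtained from $\mathcal P_{\mathcal T^\perp}(\Delta)$ by replacing each nonzero singular value by $1$. Then $\|\overline E+F\|\le1$, so

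$$
\|X^k\|_*\ge\langle\overline E+F,X^k\rangle=\|\overline X\|_*+\langle\overline E,\Delta\rangle+N .
$$

As $\overline X\in\mathcal F$, the optimality of $X^k$ gives $\|X^k\|_*\le\|\overline X\|_*+\langle W,\Delta\rangle$. Hence

$$
N\le\langle W-\overline E,\Delta\rangle\le\|\mathcal P_{\mathcal T}(W-\overline E)\|_F\,\|\mathcal P_{\mathcal T}(\Delta)\|_F+\|\mathcal P_{\mathcal T^\perp}(W)\|\,N,
$$

which is (12) with $\gamma=\gamma_{k-1}$. Since $\|\mathcal A\Delta\|\le2\delta$ and $\vartheta_-(2r+s)\le\vartheta_+(2r+s)$, Lemma 2 gives (4). The first bound in (5) follows from (4). So does the second, because $\|\mathcal P_{\mathcal T^\perp}(X^k)\|_*=N\le\sqrt{2r}\,\gamma_{k-1}\|\Delta\|_F$. $\square$

**Proof of Theorem 4.1.** We first show by induction that, for all $k\ge1$,

$$
\varepsilon_k<\overline\sigma/2,\qquad\widetilde a_k<1,\qquad0\le\widetilde\gamma_k<\widetilde\gamma_{k-1}. \tag{16}
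$$

By hypothesis $\varepsilon_1<\overline\sigma/2$, so $\widetilde\beta_1<1$. The first condition in (7) rearranges to

$$
\sqrt r\,(1-\widetilde b_1)+(1+\sqrt2\,\widetilde a_1)\widetilde\beta_1<\sqrt r\,(1-\widetilde a_1)(1-\widetilde\beta_1^2).
$$

The left side is nonnegative, so $\widetilde a_1<1$ and $0\le\widetilde\gamma_1<1/\sqrt2=\widetilde\gamma_0$.

Let $k\ge2$, and suppose that (16) holds up to $k-1$. Then $\varepsilon_k<\varepsilon_{k-1}$. The second condition in (7) says that $\rho_k\ge\rho_{k-1}$ and $\rho_k\varepsilon_k\le\rho_{k-1}\varepsilon_{k-1}$. Therefore $\widetilde a_k\le\widetilde a_{k-1}$, $\widetilde b_k\ge\widetilde b_{k-1}$ and $\widetilde\beta_k<\widetilde\beta_{k-1}$. The monotonicity of $G$ gives (16) for $k$.

Next we show that $\gamma_k\le\widetilde\gamma_k$ for all $k$, with equality at $k=0$. If $\gamma_{k-1}\le\widetilde\gamma_{k-1}$, then $\gamma_{k-1}\le\gamma_0<1/c$, and Proposition 4.1 gives $\|X^k-\overline X\|_F\le\varepsilon_k$. By (2),

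$$
\sigma_i(X^k)\ge\overline\sigma-\varepsilon_k\quad(i\le r),\qquad\sigma_i(X^k)\le\varepsilon_k\quad(i>r).
$$

So $w_i^k\in[\widetilde b_k,1]$ for $i\le r$ and $w_i^k\in[0,\widetilde a_k]$ for $i>r$. Lemma 1 now yields $\gamma_k\le\widetilde\gamma_k$.

Thus $\gamma_k\le\widetilde\gamma_k<\dots<\widetilde\gamma_0<1/c$ for all $k\ge1$. Proposition 4.1 applies at every stage, and both chains of inequalities follow because $\Xi$ and $\Gamma$ are strictly increasing. $\square$

**Proof of Theorem 4.2.** For $k\ge2$ we have just shown that $\gamma_{k-1}\le\widetilde\gamma_1$, so (4) gives (8). This implies (9), since the bracket there is at least $1$ and $\varrho>0$. For $k=1$, the last term of (9) already equals the left side. $\square$
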